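# The exact minimax cost of learning an exposure law from a trial when treatment data are absent in a target study

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual mean of a long-term outcome can be estimated from a target study without treatment data in two ways. An investigator may specify the law of a post-treatment exposure, or may learn it from a trial. Wen and Sarvet (2025) showed that learning it adds a term to the efficiency bound that is inversely proportional to the trial size. We determine the cost when the exposure has many levels. We consider a binary outcome, $k$ unstructured exposure levels, no covariates, and a known fixed bound $C$ on the ratio of treated to target exposure probabilities. For a target study of size $n_0$ and a trial arm of any size $n_1$, we find the minimax mean squared error up to a factor $1+o(1)$ whenever it tends to zero. It equals the worst-case efficiency bound plus a squared bias. This bias is $\pi Ck/\{16n_0\log(e+Ckn_1/n_0)\}$ when $n_1=o(n_0)$, and $(1.0644\ldots)\,Ck/\{8n_0\log(e+k)\}$ when the exposure law is known. In particular, if $k$ is proportional to $n_0$, the error with a small trial decreases only as $1/\log n_1$, and a trial is as good as the known law if and only if $n_1/n_0\to\infty$. When the bias dominates, the result extends to a fixed number of covariate strata.

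## 1. Introduction

Trials of new treatments often end before the outcomes that matter most have occurred. Observational studies record these outcomes, but may not record the treatment. A post-treatment exposure that carries the whole effect of the treatment can link the two.

Wen and Sarvet (2025), hereafter WS, compare two ways of using such an exposure. The *stochastic exposure effect* (SEE) approach specifies its law under treatment in advance, and requires this specification to be correct. WS call this the oracle exposure law (their Assumption 8). The *data integration* approach estimates the law from a trial. Their Corollary 3 shows that the two efficiency bounds differ by a single variance term. For a binary outcome without covariates, this term is at most $1/(4n_1)$, however many levels the exposure has. This suggests that a modest trial is a good substitute for the oracle.

In this paper, we show where that suggestion fails and what replaces it. For a binary outcome and a bounded exposure shift, without covariates, we derive the asymptotically exact minimax risk of both approaches. With many exposure levels, the leading error is a bias from levels that are rare in the target study. It can be reduced by a factor logarithmic in the number of *trial* participants at those levels. As a result, a small trial multiplies the oracle's error, and the multiplier can be unbounded.

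### 1.1. Related literature.

The identifying functional of WS is closely related to the surrogate index of Athey et al. (2019), whose efficiency theory is developed by Chen and Ritzwoller (2023). These analyses require nuisance functions that can be estimated well.

The closest minimax results concern confounders with $d$ levels and a single sample of size $n$. Zeng et al. (2024) proved a lower bound of order $1/n+d^2/(n\log n)^2$ for the average treatment effect, and Tan and Syrgkanis (2026) report a matching upper bound. Our oracle problem is off-policy evaluation for a multi-armed bandit with an unknown behavior policy. Ma et al. (2022) obtained optimal rates for that problem under a known minimum action probability, using Chebyshev polynomials. These results determine risks up to constants at best, and do not compare a known intervention law with one learned from a second sample. Constants are needed for that comparison: the two approaches have the same rate over much of the range in which their risks differ.

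Several of our tools are borrowed. The pairing of polynomial approximation with moment matching comes from Lepski et al. (1999), Jiao et al. (2015) and Wu and Yang (2016). Cai and Low (2011) used it to obtain an exact constant in a Gaussian problem. Polyanskiy and Wu (2019) combine duality with generating functions of Poisson mixtures. Extremal functions of the form $\cos\sqrt{x+c}$, and interpolation formulas like those in Lemma 1, belong to classical approximation theory (Akhiezer, 1956; Boas, 1954).

### 1.2. Motivating examples.

*Example 1.* WS link a smoking cessation trial with 121 participants in the active arm to a survey of 1319 smokers. Full mediation is more credible when the exposure is the whole smoking history than when it is the status at one visit. However, twelve weekly indicators already give $4096$ exposure levels.

*Example 2.* Remark 1 of WS requires that every treatment-induced confounder of the exposure and outcome be included in the exposure. Thus the number of levels can be large even when the exposure of scientific interest is binary.

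### 1.3. Organization of the paper.

Section 2 defines the model. Section 3 gives the minimax risk, and Section 4 compares the two approaches. Section 5 describes an estimator that is nearly optimal for small trials. All proofs are in Appendices A–D.

## 2. Data structure

### 2.1. Notations.

Let $S=0$ denote the target population and $S=1$ the trial. Let $A$ be the treatment, $M\in\{1,\dots,k\}$ the exposure and $Y\in\{0,1\}$ the outcome, where $k\ge2$. Covariates are omitted until Section 4.2. For a fixed treatment level $a$, write
$$f_m=P(M=m\mid A=a,S=1),\qquad g_m=P(M=m\mid S=0),\qquad \mu_m=E(Y\mid M=m,S=0).$$
We observe $n_0$ independent copies of $(M,Y)$ from the target population and, independently, $n_1$ independent copies of $M$ from arm $a$. Other arms are omitted. They carry no information when their exposure laws are unrelated to $(f,g,\mu)$. We write $n_1=\infty$ for the oracle problem, in which $f$ is given to the analyst.

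We use a quantitative form of the positivity condition 5(ii) of WS.

**Assumption 1 (Bounded exposure shift).** For a known, fixed $C>1$, we have $f_m\le Cg_m$ for all $m$.

No other restriction is placed on $(f,g,\mu)$.

### 2.2. Target estimand.

Under either identification strategy of WS, the mean $E(Y^a\mid S=0)$ equals $\Psi=\sum_m f_m\mu_m$. We study
$$R(n_0,n_1,k)=\inf_{\hat\Psi}\ \sup_{f,g,\mu}E(\hat\Psi-\Psi)^2,$$
where the supremum is over laws satisfying Assumption 1. We write $u\sim v$ when $u/v\to1$, and define
$$\lambda=\frac{Cn_1}{n_0},\qquad \bar n=\min\Big(n_1,\frac{n_0}{C}\Big),\qquad K=k\min(1,\lambda),\qquad \ell=\log(e+K).$$

In this setting, the variance bound in Corollary 3 of WS is
$$\frac1{n_0}\sum_m\frac{f_m^2}{g_m}\mu_m(1-\mu_m)+\frac1{n_1}\sum_m f_m(\mu_m-\Psi)^2. \tag{1}$$
The second term is their cost of not having the oracle. Expression (1) is at most $\Psi(1-\Psi)/\bar n$. Its largest value, attained with two exposure levels, is
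$$V=\frac1{4\bar n}.$$

## 3. The minimax risk

The remaining part of the risk is governed by an extremal problem. For $0\le\lambda<\infty$ and complex $x,y$, let
$$h_\lambda(x,y)=\{(\operatorname{Im}\sqrt x)^2+\lambda(\operatorname{Im}\sqrt y)^2\}^{1/2}.$$
Let $\mathcal F_\lambda$ be the set of entire functions $F(x,y)$ that are real for real arguments and satisfy $|F|\le c(1+|x|+|y|)^c e^{h_\lambda}$ for some $c$. With $\mathcal D=\{(x,y):0\le y\le x\}$, define
$$\gamma(\lambda)=\inf\Big\{\sup_{\mathcal D}|F|:\ F\in\mathcal F_\lambda,\ F(0,y)\equiv y\Big\},\qquad \gamma(\infty)=\beta:=\max_{t>0}\frac{t^2}{\cosh t}=1.0644\ldots$$
Finally, let
$$B=\gamma(\lambda)\,\frac{Ck}{8n_0\ell}=\gamma(\lambda)\,\frac{K}{8\bar n\ell}.$$

**Theorem 1.** *Under Assumption 1, consider any sequence of triples $(n_0,n_1,k)$ with $k\ge2$ and $n_1\le\infty$. Then $R(n_0,n_1,k)\to0$ if and only if $V+B^2\to0$, and in that case*
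$$R(n_0,n_1,k)\sim V+B^2.$$

**Theorem 2.** *The function $\gamma$ is continuous and nonincreasing on $[0,\infty]$. Moreover:*

1. *$\gamma(\lambda)\ge\pi/(2+\lambda)$, with equality for $0\le\lambda\le1/14$;*
2. *$\gamma(\lambda)\ge\beta+c_0(1+\lambda)^{-4}$ for an absolute constant $c_0>0$.*

To interpret $\gamma$, think of $x$ and $y$ as rescaled probabilities of one exposure level in the target population and under treatment. Assumption 1 places $(x,y)$ in $\mathcal D$, and $F(x,y)$ is the bias that an estimator incurs at that level. The condition $F(0,y)=y$ expresses that nothing can be learned about the outcome at a level absent from the target population. The growth condition describes which bias functions can be achieved with negligible additional variance.

**Remark 1.** Whenever the risk tends to zero, $R\sim V$ holds if and only if $K=o(\sqrt{\bar n}\log\bar n)$. Beyond that range, no choice of nuisance estimators, and no other estimator, has worst-case risk equivalent to the largest value of (1).

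## 4. Stochastic exposure effects versus data integration

Write $R^{di}=R(n_0,n_1,k)$ and $R^{see}=R(n_0,\infty,k)$. Assumption 1 is in force throughout.

### 4.1. The value of the oracle.

**Corollary 1.** *Suppose that $n_1\to\infty$ and $n_1=o(n_0)$. If $n_1^{-1/2}\log n_1\ll k/n_0\ll\log n_1$, then*
$$\Big(\frac{R^{di}}{R^{see}}\Big)^{1/2}\sim\frac{\pi}{2\beta}\cdot\frac{\log k}{\log(kn_1/n_0)},\qquad \frac{\pi}{2\beta}=1.475\ldots$$
*In particular, if $k/n_0\to\kappa\in(0,\infty)$, then*
$$(R^{di})^{1/2}\sim\frac{\pi C\kappa}{16\log n_1},\qquad (R^{see})^{1/2}\sim\frac{\beta C\kappa}{8\log n_0}.$$

In the proportional regime, halving the error of data integration requires squaring the size of the trial. The next result says how large a trial must be to replace the oracle.

**Corollary 2.** *Suppose that $n_0\to\infty$ and $k=o(n_0\log n_0)$.*

1. *If $k=o(\sqrt{n_0}\log n_0)$, then $R^{di}\sim R^{see}$ if and only if $\liminf Cn_1/n_0\ge1$.*
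2. *If $\liminf k/(\sqrt{n_0}\log n_0)>0$, then $R^{di}\sim R^{see}$ if and only if $n_1/n_0\to\infty$.*

For example, let $k$ be proportional to $n_0$. The second term in (1) is negligible relative to $R^{see}$ as soon as $n_1\gg\log^2n_0$. Nevertheless, the trial matches the oracle only when $n_1\gg n_0$.

### 4.2. Baseline covariates.

Let $L$ take a fixed number of values, with fixed positive probabilities $p_0(l)$ in the target population and $p_1(l)$ in arm $a$. Both studies record $L$, and Assumption 1 holds within each stratum. The estimand is the g-formula of WS, $\sum_lp_0(l)\Psi_l$, where $\Psi_l$ is the value of $\Psi$ in stratum $l$.

**Corollary 3.** *If $B\to0$ and $V=o(B^2)$, the minimax root mean squared error is asymptotically equivalent to*
$$\frac{Ck}{8n_0\ell}\sum_l\gamma\Big(\lambda\frac{p_1(l)}{p_0(l)}\Big).$$
*The lower bound holds with $p_0,p_1$ known, and is attained by an estimator that does not use them.*

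## 5. Estimation with a small trial

Define the entire function
$$H(x)=-\frac{\pi}{x}\cos\sqrt{x+\pi^2/4},\qquad H(0)=1.$$

**Algorithm 1.** Fix $\delta\in(0,1/2)$.

1. Draw independent Poisson numbers with means $n_0'=(1-\delta)n_0$ and $n_1'=(1-\delta)n_1$, and retain that many records from the two studies. If either study has too few records, return $1/2$.
2. For each level $m$, compute the target count $N_m$, the target outcome mean $\bar Y_m$ and the trial count $T_m$.
3. Set $\sigma^2=4(1-\delta)^2\ell$. Let $\alpha_i$ be the $i$th derivative of $e^{(1-\delta)x}H(\sigma^2x)$ at $x=0$.
4. Return the projection onto $[0,1]$ of
$$\frac12+\sum_{m:N_m\ge1}\Big(\bar Y_m-\frac12\Big)\Big\{\frac{T_m}{n_1'}(1-\alpha_{N_m})+\frac{CN_m}{2n_0'}\alpha_{N_m-1}\Big\}.$$

**Theorem 3.** *Under Assumption 1, if $n_1=o(n_0)$ and $V+B^2\to0$, the worst-case mean squared error of Algorithm 1 is at most $\{1+c\delta+o(1)\}(V+B^2)$, where $c$ is an absolute constant.*

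**Remark 2.** With saturated working models, the targeted estimator of WS reduces to the plug-in estimator, up to a convention for empty levels. With $\hat\mu_m=1/2$ at those levels, its bias is $-\sum_mf_m(\mu_m-1/2)(1-g_m)^{n_0}$. When $k\to\infty$ and $k=o(n_0)$, the largest absolute value of this bias is equivalent to $Ck/(2en_0)$. This exceeds $B$ by the factor $4\ell/\{e\gamma(\lambda)\}$. Where the bias dominates, Theorem 1 shows that no further improvement is possible.

## 6. Discussion

The efficiency comparison of WS concerns a fixed exposure. Adding detail to the exposure makes full mediation more plausible, but it also raises the cost of learning the exposure law, and that cost is eventually not visible in the efficiency bound. This is not an argument for guessing the law: $R^{see}$ presumes that the specified law is exactly correct.

Our results are asymptotic and concern the worst case. Smoothness across exposure levels, or a positive lower bound on $f_m/g_m$, could reduce the risk. We have treated one counterfactual mean, and have not treated contrasts, growing numbers of covariate strata, or a control arm known to share the target exposure law. For $1/14<\lambda<\infty$, we have characterized and bounded $\gamma(\lambda)$ but have not found a closed form.

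## Appendix A. Proof of Theorem 2

In the appendices, $c$ denotes a constant that may change between occurrences. It may depend on $C$, on $\delta$ and on any fixed function or measure, but not on $(n_0,n_1,k)$. Write $\|F\|=\sup_{\mathcal D}|F|$. Call $F$ *admissible* if $F\in\mathcal F_\lambda$ and $F(0,y)\equiv y$. Let $t_*$ maximize $t^2/\cosh t$, so that $t_*\tanh t_*=2$, and put $y_*=t_*^2$.

We use the identity $2(\operatorname{Im}\sqrt x)^2=|x|-\operatorname{Re}x$ and the following Phragmén–Lindelöf theorem (Boas, 1954, Theorem 6.2.4).

**(PL)** An entire function of exponential type at most $\tau$ that is bounded by $b$ on the real line is bounded by $be^{\tau|\operatorname{Im}u|}$ at every complex $u$.

Let $\mathcal E$ be the set of entire functions $\Phi$, bounded on $[0,\infty)$, such that $\Phi(u^2)$ has exponential type at most one.

**Lemma 1.** *For $\Phi\in\mathcal E$ and $t>0$,*
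$$\frac{\Phi(-t^2)}{\cosh t}=\sum_{j\in\mathbb Z}(-1)^jw_j(t)\Phi(j^2\pi^2),\qquad w_j(t)=\frac{t\tanh t}{t^2+j^2\pi^2}. \tag{A1}$$
*If also $\Phi(0)=0$, then*
$$\pi\Phi'(0)=\sum_{j\ge1}(-1)^{j+1}v_j\Phi(x_j),\qquad x_j=\pi^2(j^2-\tfrac14),\quad v_j=\frac{4\pi^2j^2}{x_j^2}. \tag{A2}$$
*Each set of weights sums to one.*

*Proof.* Integrate
$$\frac{\Phi(u^2)}{(u^2+t^2)\sin u}\qquad\text{and}\qquad\frac{u^2\,\Phi(u^2-\pi^2/4)}{(u^2-\pi^2/4)^2\sin u}$$
over the circles $|u|=(J+\frac12)\pi$, and let the integer $J$ tend to infinity. On these circles $|\sin u|\ge c^{-1}e^{|\operatorname{Im}u|}$, so (PL) shows that both integrands are $O(|u|^{-2})$. The residues of each therefore sum to zero.

For the first integrand, the poles $\pm\mathrm it$ contribute $-\Phi(-t^2)/(t\sinh t)$. For the second, the poles $\pm\pi/2$ contribute $\pi\Phi'(0)/2$. The poles at multiples of $\pi$ give the two series. To sum the weights, take $\Phi(x)=\cos\sqrt x$ and $\Phi(x)=xH(x)$, respectively. ∎

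**Step 1: monotonicity and scaling.** The classes $\mathcal F_\lambda$ increase with $\lambda$. If $F$ is admissible for $\lambda$ and $0<r<1$, then $F(rx,ry)/r$ is admissible for $r\lambda$. Hence
$$\gamma(\lambda)\le\gamma(r\lambda)\le\gamma(\lambda)/r. \tag{A3}$$
Step 3 shows that $\gamma$ is finite, so (A3) gives continuity on $(0,\infty)$. Continuity at $0$ follows from Steps 2–3, and at $\infty$ from Steps 4–5.

**Step 2: the bound $\pi/(2+\lambda)$.** Let $F$ be admissible with $\|F\|<\infty$, and put $q=\partial_xF(0,0)$. The functions $F(x,0)$ and $F\{x/(1+\lambda),x/(1+\lambda)\}$ belong to $\mathcal E$ and vanish at zero. By (A2), $\pi|q|\le\|F\|$ and $\pi|q+1|\le(1+\lambda)\|F\|$. Adding these gives $\|F\|\ge\pi/(2+\lambda)$.

**Step 3: equality for $\lambda\le1/14$.** For $x\ge0$ we have $|\cos\sqrt{x+\pi^2/4}|\le\sqrt{x+\pi^2/4}-\pi/2\le x/\pi$. Thus $|H(x)|\le\min(1,\pi/x)$ on $[0,\infty)$, and (PL) gives $|H(x)|\le e^{|\operatorname{Im}\sqrt x|}$ everywhere. Put
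$$z_1=x-y,\qquad z_2=(1+\lambda)y,\qquad s=z_1+z_2=x+\lambda y. \tag{A4}$$
Define $U=1-\{1-H(x/4)\}\{1-H(s/4)\}$ and
$$F(x,y)=\frac{z_2-z_1}{2+\lambda}H(s)-\lambda y(x-y)\frac{U-H(s)}{s}.$$
Since $U=1$ when $s=0$ or $x=0$, the function $F$ is entire and $F(0,y)=y$.

Both $|\operatorname{Im}\sqrt x|$ and $|\operatorname{Im}\sqrt s|$ are at most $h_\lambda$, so the growth condition holds where $|s|\ge1$. For $|s|<1$, apply the maximum principle in $x$ on a circle of radius two, on which $h_\lambda$ changes by at most $\sqrt2$. Hence $F$ is admissible.

On $\mathcal D$, we have $|U-H(s)|\le|H(x/4)|+2|H(s/4)|+|H(s)|\le13\pi/x$, and $y(x-y)/x\le\min(z_1,z_2)$. Therefore
$$|F|\le\frac{\pi}{s}\Big\{\frac{|z_2-z_1|}{2+\lambda}+13\lambda\min(z_1,z_2)\Big\}.$$
Since $|z_2-z_1|+2\min(z_1,z_2)=s$, this is at most $\pi/(2+\lambda)$ when $13\lambda(2+\lambda)\le2$. That inequality holds for $\lambda\le1/14$.

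**Step 4: the gap above $\beta$.** Let $F$ be admissible with $\|F\|<\infty$. Regard it as a function of $(u_1,u_2)$, where $z_1=u_1^2$ and $z_2=u_2^2$. It is bounded by $\|F\|$ for real arguments, and $h_\lambda^2\le|z_1|+|z_2|$. For real vectors $u',u''$, its restriction to the line $u'+wu''$ thus has type at most $|u''|$ in $w$. Applying (PL) at $w=\mathrm i$ gives
$$|F(x,y)|\le\|F\|\exp\sqrt{|z_1|+|z_2|}. \tag{A5}$$

Define $W_t(y)=1-F(y-t^2,y)/(\|F\|\cosh t)$. For $y\ge0$, formula (A1) applied to $z\mapsto F(y+z,y)$ gives
$$W_t(y)=\sum_jw_j(t)\Big\{1-\frac{(-1)^jF(y+j^2\pi^2,y)}{\|F\|}\Big\}.$$
Every term is nonnegative. The term $j=0$ shows that $W_t(0)\ge(\tanh t)/t$. Also, $W_{t_*}(y_*)=1-\beta/\|F\|$, and $w_j(t)\le(t/2)w_j(t_*)$ for $t\ge t_*$. Hence $2W_t(y_*)\le t(1-\beta/\|F\|)$.

Take $t=160y_*^2(1+\lambda)^2$. By (A5), $|W_t(y)|\le1+2e^{1/2}<5$ for complex $|y|\le t/(1+\lambda)$. Cauchy's estimate gives $|W_t''|\le40(1+\lambda)^2/t^2$ on $[0,2y_*]$. Consequently,
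$$\frac{3}{4t}\le W_t(0)+W_t(2y_*)\le2W_t(y_*)+\frac{40y_*^2(1+\lambda)^2}{t^2}\le t\Big(1-\frac{\beta}{\|F\|}\Big)+\frac1{4t}.$$
Thus $1-\beta/\|F\|\ge1/(2t^2)$, which proves part 2.

**Step 5: the limit at infinity.** For real $r$, let $H_r(x)=\cos\sqrt{x-r^2}/\cosh r$. Then $H_r(0)=1$ and $|H_r|\le1$ on $[0,\infty)$. Let $\phi_\tau$ be the probability density proportional to $\{\sin(\tau v/4)/v\}^4$, and set
$$F(x,v^2)=v^2\int\phi_\tau(v-r)H_r(x)\,dr.$$
The right side is entire and even in $v$. Thus $F$ is entire, $F(0,y)=y$, and
$$|F(x,y)|\le c|y|\exp(|\operatorname{Im}\sqrt x|+\tau|\operatorname{Im}\sqrt y|).$$
By the Cauchy–Schwarz inequality, $qF(x/q,y/q)$ is admissible for $\lambda$ when $q=1+\tau^2/\lambda$. Hence $\limsup_{\lambda\to\infty}\gamma(\lambda)\le\|F\|$.

For $v\ge0$ and $x\ge v^2$,
$$|H_r(x)|\le\rho(v,r):=\frac{\cosh\sqrt{(r^2-v^2)_+}}{\cosh r}\le1.$$
As $\tau\to\infty$, the quantity $v^2\int\phi_\tau(v-r)\rho(v,r)\,dr$ tends to $v^2/\cosh v$, uniformly for bounded $v$. If $|r-v|\le v/2$, then $\rho(v,r)\le2e^{-v/3}$. By Chebyshev's inequality, the same quantity is therefore at most $2v^2e^{-v/3}+O(\tau^{-2})$, uniformly in $v$. It follows that $\limsup_{\tau\to\infty}\|F\|\le\beta$. ∎

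## Appendix B. The upper bound, and proof of Theorem 3

In Appendices B and C, suppose that $V+B^2\to0$. By passing to subsequences, we may assume that $\lambda\to\lambda_0\in[0,\infty]$, and that $K$ either is bounded or tends to infinity. By (A3), multiplying $n_0$, $n_1$ or $C$ by $1+O(\epsilon)$ multiplies $V+B^2$ by $1+O(\epsilon)$.

**Step 1: Poisson sampling.** Step 1 of Algorithm 1 produces samples of Poisson size, and fails with probability at most $2e^{-\bar n/c}=o(V)$. Projection onto $[0,1]$ cannot increase the error. It therefore suffices to treat Poisson sample sizes, whose means we again call $n_0,n_1$. Put
$$x_m=n_0g_m,\qquad y_m=n_0f_m/C,\qquad\theta_m=2\mu_m-1.$$
Then $(x_m,y_m)\in\mathcal D$. The counts $N_m\sim\mathrm{Poi}(x_m)$ and $T_m\sim\mathrm{Poi}(\lambda y_m)$ are all independent, and
$$\Psi=\frac12+\frac{C}{2n_0}\sum_my_m\theta_m. \tag{B1}$$
For the oracle, read $T_m/\lambda$ as $y_m$. Let $\lambda_*=\min(1,\lambda)$ and $\sigma^2=4(1-\delta)^2\ell$. We drop the index $m$ when discussing one level.

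**Step 2: a correction statistic.** We construct a function $F$ with $F(0,y)=y$ and $\|F\|\le\gamma(\lambda_0)+\delta$, and a statistic $Z$, such that uniformly on $\mathcal D$,
$$EZ=\frac{e^{-\delta x}F(\sigma^2x,\sigma^2y)}{\sigma^2},\qquad E(Z\mid N=0)=y,\qquad EZ^2\le\frac{c\,\ell^c(e+K)^{1-\delta}}{\lambda_*}. \tag{B2}$$

Suppose first that $\lambda_0>0$. By Theorem 2, we can choose $\lambda'\in(0,\lambda_0)$ and such an $F$ in $\mathcal F_{\lambda'}$. Obtain $T'\sim\mathrm{Poi}(\lambda'y)$ by thinning $T$, or by simulation in the oracle problem. Let $Z=\alpha(N,T')$, where
$$\sum_{i,j\ge0}\alpha(i,j)\frac{x^i(\lambda'y)^j}{i!\,j!}=\sigma^{-2}e^{(1-\delta)x+\lambda'y}F(\sigma^2x,\sigma^2y).$$
The first identity in (B2) is immediate, and the second follows by setting $x=0$.

On the torus $|x|=(i+1)/(1-\delta)$, $|y|=(j+1)/\lambda'$, write $h=h_{\lambda'}(x,y)$. The right side above has modulus at most
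$$c\sigma^c(1+i+j)^c\exp\{i+j+2-2(1-\delta)h^2+\sigma h\}.$$
We have $\sigma h-2(1-\delta)h^2\le\sigma^2/\{8(1-\delta)\}=(1-\delta)\ell/2$. Stirling's bound gives $i!\,e^{i+1}/(i+1)^i\le e\sqrt{i+1}$. Cauchy's estimate now yields
$$|\alpha(i,j)|\le c\,\ell^c(1+i+j)^c(1-\delta)^i(e+K)^{(1-\delta)/2}.$$
Finally, $E\{(1+N+T')^{2c}(1-\delta)^{2N}\}$ is at most a polynomial in $y$ times $e^{-\delta x}$. It is thus bounded on $\mathcal D$, which proves (B2).

If $\lambda_0=0$, take $F=(y-x/2)H(x)$, for which $\|F\|\le\pi/2$. With the coefficients of Algorithm 1, let
$$Z=\frac T\lambda\alpha_N-\frac N2\alpha_{N-1},$$
where the last term is zero at $N=0$. The two identities in (B2) follow from $E\alpha_N=e^{-\delta x}H(\sigma^2x)$, $E(N\alpha_{N-1})=xE\alpha_N$ and $\alpha_0=1$. The same Cauchy estimate in one variable gives $|\alpha_i|\le e\sqrt{i+1}\,(1-\delta)^i(e+K)^{(1-\delta)/2}$. Together with $E(T/\lambda)^2=y^2+y/\lambda$, this proves the last part of (B2).

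**Step 3: bias.** Let $\hat\theta=2\bar Y-1$ if $N\ge1$, and $\hat\theta=0$ otherwise. Define
$$\hat\Psi=\frac12+\frac C{2n_0}\sum_m\hat\theta_m\Big(\frac{T_m}\lambda-Z_m\Big).$$
When $\lambda_0=0$, this is Algorithm 1 before projection. Since $T/\lambda-Z$ has mean zero given $N=0$, we have $E\{\hat\theta(T/\lambda-Z)\}=\theta(y-EZ)$. By (B1) and (B2),
$$|E\hat\Psi-\Psi|\le\frac{Ck\|F\|}{2n_0\sigma^2}\le\{1+O(\delta)+o(1)\}B.$$

**Step 4: variance.** For integers $i\ge1$, we have $1/i\le2/(i+1)$ and $1/i\le1/(i+1)+3/\{(i+1)(i+2)\}$. Hence $E(N^{-1};N\ge1)\le\min(2/x,\,1/x+3/x^2)$. Using $y\le x$,
$$E\Big(\frac{\hat\theta T}\lambda-y\theta\Big)^2=\frac y\lambda E\hat\theta^2+y^2E(\hat\theta-\theta)^2\le\frac{y\theta^2+2}{\lambda}+y(1-\theta^2)+3\le\frac{y+5}{\lambda_*}.$$
The variance of one summand is therefore at most $(1+\delta)(y+5)/\lambda_*+(1+1/\delta)EZ^2$. Since $\sum_my_m=n_0/C$ and $\bar n=\lambda_*n_0/C$,
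$$\operatorname{Var}\hat\Psi\le(1+\delta)V+c\,\ell^c\frac{K(e+K)^{1-\delta}}{\bar n^2}.$$
The last term is $o(B^2)$ if $K\to\infty$, and $o(V)$ if $K$ is bounded. This proves Theorem 3. Letting $\delta\downarrow0$ gives $\limsup R/(V+B^2)\le1$. ∎

## Appendix C. The lower bound

Fix $\delta\in(0,1/2)$. For a signed measure, $\|\cdot\|$ denotes total variation.

**Lemma 2.** *There are signed measures with total variation at most one and finite absolute second moments that satisfy the following, for all real $\xi$ of Euclidean norm at most $1-\delta$.*

*(a) For any $\lambda'\in(0,\infty)$, a measure $\nu$ on $\mathcal D$ with $\int y\,d\nu\ge\gamma(\lambda')$ and*
$$\int x\cos(\xi_1\sqrt{x-y})\cos\{\xi_2\sqrt{(1+\lambda')y}\}\,d\nu=0.$$

*(b) A measure $\nu$ on $\mathcal D\cap\{y=y_*\}$ with $\int y\,d\nu=\beta$ and $\int x\cos(\xi\sqrt{x-y})\,d\nu=0$.*

*(c) A measure $\omega$ on $(0,\infty)$ with $\int x\,d\omega=\pi$ and $\int x^2\cos(\xi\sqrt x)\,d\omega=0$.*

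*Proof.* Let $\psi(x)=\{\sin(\delta\sqrt x/4)/(\delta\sqrt x/4)\}^4$. Then $\psi(0)=1$ and $|\psi(x)|\le e^{\delta|\operatorname{Im}\sqrt x|}$. On $[0,\infty)$, we have $0\le\psi\le\min(1,c/x^2)$. Each measure below is $\psi$ times a measure of total variation one, which gives the variation and moment bounds.

(a) Let $\mathcal N$ consist of the functions in $\mathcal F_{\lambda'}$ that vanish when $x=0$ and tend to zero at infinity in $\mathcal D$. The distance from $y\psi(x)$ to $\mathcal N$ in $C_0(\mathcal D)$ is at least $\gamma(\lambda')$. The Hahn–Banach and Riesz theorems give a measure $\nu_0$ that annihilates $\mathcal N$, with $\|\nu_0\|=1$ and $\int y\psi\,d\nu_0\ge\gamma(\lambda')$. Set $\nu=\psi\nu_0$.

Use the coordinates (A4) with $\lambda'$. Write $(\sqrt{z_1},\sqrt{z_2})=\sqrt s(\cos\varphi,\sin\varphi)$ and $\xi=r(\cos\chi,\sin\chi)$. By the Jacobi–Anger expansion, the nonzero Fourier coefficients in $\chi$ of the product of cosines are, up to sign,
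$$G_j=J_{2j}(r\sqrt s)\cos(2j\varphi)=\{s^{-j}J_{2j}(r\sqrt s)\}\{s^j\cos(2j\varphi)\},\qquad j\ge0,$$
where $J_{2j}$ is the Bessel function. The first factor is entire in $s$ and bounded by a multiple of $e^{r|\operatorname{Im}\sqrt s|}$. The second is a polynomial in $(x,y)$. Also, $|G_j|\le1$ on $\mathcal D$. Thus $x\psi G_j\in\mathcal N$ for $r\le1-\delta$. The integral in (a) is therefore a continuous function of $\chi$ whose Fourier coefficients all vanish, so it is zero.

(b) For each $j\in\mathbb Z$, place mass $(-1)^jw_j(t_*)\psi(y_*+j^2\pi^2)$ at $(y_*+j^2\pi^2,y_*)$. Apply (A1) with $t=t_*$ to $\psi(y_*+z)$ and to $(y_*+z)\psi(y_*+z)\cos(\xi\sqrt z)$.

(c) Place mass $(-1)^{j+1}v_j\psi(x_j)$ at each node $x_j$ of (A2). Apply (A2) to $x\psi(x)$ and to $x^2\psi(x)\cos(\xi\sqrt x)$. ∎

The next lemma converts these identities into bounds on Poisson mixtures.

**Lemma 3.** *Let $p\in\{1,2\}$ and $1\le b\le2$. Let $\zeta$ be a finite signed measure on $[0,\infty)^p$ with $\int\prod_r\cos(\xi_r\sqrt{z_r})\,d\zeta=0$ for $|\xi|\le\tau$. Write $s=\sum_rz_r$. Every polynomial $P$ with nonnegative coefficients satisfies*
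$$\Big|\int Pe^{-(b+\delta)s}\,d\zeta\Big|\le c\|\zeta\|\exp\Big\{-\frac{\tau^2}{8(b+\delta)}\Big\}\int_{[0,\infty)^p}Pe^{-bs}\,dz,$$
*where $c$ depends only on $\delta$.*

*Proof.* If $|w|\le b$, then $q=b+\delta-w$ satisfies $|q|\ge\delta$ and $\operatorname{Re}(1/q)\ge1/\{2(b+\delta)\}$. Apply
$$e^{-qz}=(4\pi q)^{-1/2}\int e^{-\xi^2/(4q)}\cos(\xi\sqrt z)\,d\xi$$
in each coordinate and integrate against $\zeta$. Only $|\xi|>\tau$ contributes. Hence, on the polydisc $|w_r|\le b$,
$$\Big|\int e^{w\cdot z-(b+\delta)s}\,d\zeta\Big|\le c\|\zeta\|e^{-\tau^2/\{8(b+\delta)\}}.$$
By Cauchy's estimate, $|\int z^je^{-(b+\delta)s}d\zeta|$ is at most this bound times $j!\,b^{-|j|}=b^p\int z^je^{-bs}dz$, for every multi-index $j$. Summing over the monomials of $P$ completes the proof. ∎

We first work in the Poisson experiment of Appendix B with estimand (B1), without requiring $f$ and $g$ to sum to one. Levels 1 and 2 will be common and the other $k-2$ levels rare. If $K$ is bounded, then $B^2=o(V)$. In that case we give the rare levels zero mass and skip Steps 1–3. Suppose now that $K\to\infty$.

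**Step 1: a prior for the rare levels.** Choose a signed measure $\nu$, a linear function $s$ and a probability law $\Omega$ on $\mathcal D$ as follows, with $\sigma^2=4(1+4\delta)\ell/(1-\delta)^2$.

- *Case (a): $0<\lambda_0<\infty$.* Use Lemma 2(a) with $\lambda'=(1+\delta)\lambda_0$. Let $s=x+\lambda'y$, and let $\Omega$ have density proportional to $x^{-1}e^{-\delta s}$ on $\mathcal D$. Give the analyst trial counts with mean $\lambda'y$ at the rare levels. For large samples, the actual counts can be generated from these by thinning.
- *Case (b): $\lambda_0=\infty$, including the oracle.* Use Lemma 2(b) and let $s=x-y$. Under $\Omega$, let $y=y_*/\sigma^2$ and let $s$ be exponential with rate $\delta$.
- *Case (c): $\lambda_0=0$.* Let $\nu$ be $\omega/2$ on the ray $y=x$ and $-\omega/2$ on the ray $y=0$, and let $s=x$. Under $\Omega$, let $y=x$ be exponential with rate $\delta$.

By (A3), $\int y\,d\nu\ge\gamma(\lambda_0)/(1+\delta)$ in each case. Let $\nu_\sigma$ be the image of $\nu$ under division by $\sigma^2$, and put $\tilde\nu=e^{-2\delta s}\nu_\sigma$.

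Define two laws $Q_+$ and $Q_-$ for $(x,y,\theta)$, each as a sum of three parts.

- The measure $(1-1/\ell)|\tilde\nu|$, with $\theta$ equal to the sign of $\tilde\nu$ under $Q_+$ and to the opposite sign under $Q_-$.
- The measure $\Omega/\ell$, with $\theta$ an independent fair sign.
- The remaining mass at $x=y=y_*/\sigma^2$, with $\theta$ a fair sign.

Draw a fair sign $\varsigma$, and then draw the rare levels independently from $Q_\varsigma$. The law of $(x,y)$ does not depend on $\varsigma$, and it satisfies $Ex=O(1/\ell)$ and $Ex^2=O(1)$. In case (b), $y$ is constant, so neither the trial nor the oracle gives any information about the rare levels.

**Step 2: the sign cannot be detected.** At a rare level, the data are $(N,T)$, together with $\theta$ if $N\ge1$. Let $\Delta_{ij}$ and $\Omega_{ij}$ be the integrals of $P(N=i,T=j\mid x,y)$ against $\tilde\nu$ and $\Omega$. In case (b), omit $T$ and $j$.

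The two data laws agree on $\{N=0\}$. At a point $(i,j,\theta)$ with $i\ge1$, they differ by at most $|\Delta_{ij}|$, and each is at least $\Omega_{ij}/(2\ell)$. Their chi-squared divergence is therefore at most
$$4\ell\sum_{i\ge1,\ j\ge0}\frac{\Delta_{ij}^2}{\Omega_{ij}}. \tag{C1}$$
We apply Lemma 3 with $\tau=(1-\delta)\sigma$. In each application $\|\zeta\|=O(1)$ and, for large samples, $b+\delta\le1+3\delta$. The exponential factor is then at most
$$\eta=\exp\Big\{-\frac{(1+4\delta)\ell}{2(1+3\delta)}\Big\}.$$

*Case (a).* Use the coordinates (A4) with $\lambda'$. Take $\zeta=x\nu_\sigma$, $b=1+\delta$ and $P=x^{i-1}(\lambda'y)^j/(i!\,j!)$, which has nonnegative coefficients in $(z_1,z_2)$. This gives $|\Delta_{ij}|\le c\eta\Omega_{ij}$.

*Case (b).* Take $z=s$, $\zeta=x\nu_\sigma$, $b=1+\delta$ and $P=e^{-y}(z+y)^{i-1}/i!$. Since $1/x\le\sigma^2/y_*$, this gives $|\Delta_i|\le c\eta\ell\Omega_i$.

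*Case (c).* For $i,j\ge1$, only the ray $y=x$ contributes. On that ray, take $z=x$, $\zeta=x^2\nu_\sigma$, $b=1+\lambda+\delta$ and $P=\lambda^jx^{i+j-2}/(i!\,j!)$. Since $\int x^{i+j-2}e^{-bx}dx\le b^2\int x^{i+j}e^{-bx}dx$, we obtain $|\Delta_{ij}|\le c\eta\Omega_{ij}$. Under $\Omega$, the event $T\ge1$ has probability at most $\lambda/\delta$. The terms with $j\ge1$ thus contribute $O(\eta^2\lambda)$ to the sum in (C1).

The $x$-marginal of $\tilde\nu$ is zero, so $\Delta_{i0}=-\sum_{j\ge1}\Delta_{ij}$. Direct integration gives $\Omega_{i0}=\delta(1+\delta+\lambda)^{-i-1}$ and $\sum_{j\ge0}\Omega_{ij}=\delta(1+\delta)^{-i-1}$. Hence $|\Delta_{i0}|\le c\eta\lambda(i+1)(1+\delta)^{-i}$. For $\lambda\le\delta$,
$$\sum_{i\ge1}\frac{\Delta_{i0}^2}{\Omega_{i0}}\le c\eta^2\lambda^2\sum_{i\ge1}(i+1)^2\Big\{\frac{1+2\delta}{(1+\delta)^2}\Big\}^i=O(\eta^2\lambda^2).$$

In all three cases, $k$ times (C1) is $O(K\ell^3\eta^2)=o(1)$. By independence across levels, the total variation distance between the two laws of all rare-level data tends to zero.

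**Step 3: the Bayes risk from rare levels.** Given $\varsigma$, the rare levels contribute to (B1) a term with variance $O(k/n_0^2)=o(B^2)$ and mean $\varsigma B_0$, where
$$B_0=\frac{C(k-2)}{2n_0}\Big(1-\frac1\ell\Big)\int y\,d\tilde\nu.$$
By dominated convergence, $\sigma^2\int y\,d\tilde\nu\to\int y\,d\nu$. Thus $B_0\ge\{1-O(\delta)-o(1)\}B$.

Every real $u$ satisfies $\{(u-B_0)^2+(u+B_0)^2\}/2\ge B_0^2$. Integrating against the minimum of the two data laws, and using Step 2, shows that the Bayes risk for $\varsigma B_0$ is at least $\{1-o(1)\}B_0^2$. By the triangle inequality in $L_2$, the same holds for the contribution of the rare levels.

**Step 4: the common levels.** Let $\bar f$ and $\bar g$ be the expected total masses of the rare levels. Both are $O\{k/(n_0\ell)\}=O(B)=o(1)$. Independently of the rare levels, draw $\vartheta$ from the density proportional to $\cos^2(\pi\bar n^{1/4}\vartheta/2)$ on $|\vartheta|\le\bar n^{-1/4}$.

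- If $\lambda\ge1$, set $f_1=1-\bar f$, $g_1=f_1/C$ and $\theta_1=\vartheta$. Set $f_2=\theta_2=0$ and $g_2=1-\bar g-g_1$.
- If $\lambda<1$, set $g_1=g_2=(1-\bar g)/2$, $\theta_1=1$ and $\theta_2=-1$. Set $f_1=(1-\bar f)(1+\vartheta)/2$ and $f_2=(1-\bar f)(1-\vartheta)/2$.

Because $C>1$, these masses are nonnegative and satisfy Assumption 1 for large samples. In both cases, the common levels contribute $(1-\bar f)\vartheta/2$ to (B1), and the Fisher information for $\vartheta$ is $\bar n(1-\bar f)/(1-\vartheta^2)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\vartheta$ below by the reciprocal of the sum of the average Fisher information and the information of the prior. The latter is $\pi^2\bar n^{1/2}$. The common levels therefore contribute Bayes risk at least $\{1-o(1)\}V$.

The common and rare levels have independent parameters and data, so their posterior variances add. The Bayes risk for (B1) is thus at least
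$$\{1-O(\delta)-o(1)\}(V+B^2). \tag{C2}$$

**Step 5: normalization and fixed sample sizes.** Fix a small $\epsilon>0$. Apply the construction with $C$ replaced by $C(1-\epsilon)/(1+\epsilon)>1$, and with both Poisson means multiplied by $1+3\epsilon$.

The totals $\sum f_m$ and $\sum g_m$ have mean one and variance $o(V+B^2)$. By Chebyshev's inequality, both lie within $\epsilon$ of one, except with probability $o(V+B^2)$. On that event, the normalized vectors satisfy Assumption 1 with the original $C$. The Poisson samples then contain at least $n_0$ and $n_1$ records, except with probability $O(e^{-\bar n/c})$. Normalization changes (B1) by at most $|\sum f_m-1|/2$, whose mean square is $o(V+B^2)$.

Given their numbers, the records in random order are independent draws from the normalized laws. We may therefore apply any $[0,1]$-valued estimator for the original problem to the first $n_0$ and $n_1$ records. In the oracle problem, $f$ is nonrandom and can be supplied to it. Comparison with (C2) shows that its worst-case risk is at least $\{1-O(\delta+\epsilon)-o(1)\}(V+B^2)$. Letting $\delta,\epsilon\downarrow0$ and using Appendix B gives $R\sim V+B^2$.

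**Step 6: the converse in Theorem 1.** Suppose that $R\to0$ along a sequence on which $V+B^2$ stays away from zero. Doubling both sample sizes divides $V+B^2$ by a factor between two and four, and cannot increase the risk. Double them until $V+B^2$ first falls below $\sqrt R$, where $R$ is the original risk. The equivalence just proved gives $R\ge\{1-o(1)\}\sqrt R/4$. Since $R>0$, this contradicts $R\to0$. ∎

## Appendix D. Proofs of the corollaries

When $\bar n\to\infty$, we have $B\to0$ exactly when $K=o(\bar n\log\bar n)$. The ratio $B^2/V$ tends to zero, or to infinity, exactly when $K/(\sqrt{\bar n}\log\bar n)$ does.

*Corollary 1.* Here $\bar n=n_1$, $K=Ckn_1/n_0$ and $\gamma(\lambda)\to\pi/2$. The conditions on $k$ give $B\to0$ and $V=o(B^2)$. Since $n^{-1/2}\log n$ is eventually decreasing, they also give $\sqrt{n_0}\log n_0\ll k\ll n_0\log n_0$. The same two properties therefore hold for the oracle. Apply Theorem 1 to both problems. ∎

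*Corollary 2.* In part 1, $R^{see}\sim C/(4n_0)$. If $\lambda$ is bounded away from zero, then also $R^{di}\sim C/\{4n_0\min(1,\lambda)\}$. Smaller trials are covered because the risk is nonincreasing in $n_1$.

In part 2, sufficiency follows from the continuity of $\gamma$ at infinity. If $\lambda$ is bounded along a subsequence, enlarge the trial so that $\lambda$ tends to a finite $\lambda_1>1$. The term $V$ is then the same as for the oracle, while $B$ is larger by the limiting factor $\gamma(\lambda_1)/\beta>1$. Since $B^2/V$ stays away from zero, $R^{di}/R^{see}$ stays away from one. ∎

*Corollary 3.* Let $B_l$ be the value of $B$ at sample sizes $n_0p_0(l)$ and $n_1p_1(l)$. Since $K\to\infty$, the displayed expression is equivalent to $\sum_lp_0(l)B_l$.

For the upper bound, condition on the stratum sizes. They are within a factor $1\pm\epsilon$ of their means, except with probability $O(e^{-\bar n/c})$. Use an asymptotically minimax estimator in each stratum, and weight the results by the empirical target frequencies. By Minkowski's inequality, the root mean squared error is at most $\{1+O(\epsilon)+o(1)\}\sum_lp_0(l)B_l+O(\bar n^{-1/2})$.

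For the lower bound, use the prior of Appendix C in every stratum, with one sign $\varsigma$ shared by all strata. The number of strata is fixed, so the total variation distance in Step 2 still tends to zero. The means in Step 3 add with weights $p_0(l)$. In Step 5, form samples of fixed size by drawing $L$ from $p_0$ or $p_1$ and taking the next unused record in that stratum. This gives the matching bound. ∎

## References

Akhiezer, N. I. (1956). *Theory of Approximation*. Ungar.

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2019). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

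Chen, J. and Ritzwoller, D. M. (2023). Semiparametric estimation of long-term treatment effects. *Journal of Econometrics*, 237. arXiv:2107.14405.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61:2835–2885.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 68. arXiv:2101.07781.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

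Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wen, L. and Sarvet, A. L. (2025). Estimating average treatment effects when treatment data are absent in a target study. arXiv:2509.22543.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
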